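# A Short Consistency Proof for Variable Length Markov Chains with Exogenous Covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* The beta-context algorithm of Zambom, Kim and Garcia prunes a context tree by likelihood ratio tests of level $\gamma_n$. Their main theorem asserts almost sure recovery of the tree, of the relevant covariate lags and, in the limit, of the coefficients. We show that the theorem is false as printed, even for independent Gaussian covariates. We then prove all of its conclusions, for nondegenerate covariates, with the condition $n\gamma_n\to0$ replaced by $\log(1/\gamma_n)/(\log n)^2\to\infty$. This replacement is necessary: for every sequence of levels that violates it, the theorem fails in some model. The proof uses a count of the cells cut out by half-spaces and the concavity of the log-likelihood. It needs no limiting distribution and no moment assumption.

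## 1. Introduction

A variable length Markov chain predicts its next state from a portion of the past, called the context, whose length depends on the past itself. Rissanen (1983) proposed estimating the contexts by pruning a large tree, and Bühlmann and Wyner (1999) developed the statistical theory of this procedure. Garivier and Leonardi (2011) derived strong consistency from non-asymptotic deviation bounds. These works do not involve covariates.

Zambom, Kim and Garcia (2019), henceforth ZKG, attach a logistic regression on past covariates to each context. Their Theorem 1 states that the resulting *beta-context algorithm* is strongly consistent, and Rocha and Garcia (2024) appeal to the same method for a modified algorithm. All our references to ZKG are to the arXiv version. Its proof, the only one we know, expands the deviance as in Wilks' theorem and assigns probability $\gamma_n$ to each false rejection. However, the deepest nodes may have only a bounded number of observations per parameter, and in that regime the chi-square calibration is known to fail (Sur, Chen and Candès, 2019). Moreover, error probabilities that tend to zero do not by themselves give almost sure convergence.

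The first difficulty cannot be removed, since we give a counterexample to the printed statement. What we prove is therefore a corrected theorem. It keeps the algorithm, the logarithmic depth and all three almost sure conclusions. It makes explicit a nondegeneracy condition on the covariates, and it strengthens one condition on $\gamma_n$ by exactly as much as is necessary.

The proof rests on one quantity, the amount by which the maximized log-likelihood at a node exceeds its value at the true parameter. An upper bound on this excess shows that true null hypotheses are accepted. The same bound, applied at the midpoint between a wrong parameter and the true one, shows that false null hypotheses are rejected and that the estimators converge.

The idea of bounding the excess through the sum of Shtarkov (1987) and a hyperplane arrangement is due to Chardon, Pathak and Zhivotovskiy (2026, Lemma 2.2), who treat independent responses. We prove a version in which past responses select the observations. Comparison with a midpoint, and extension of a local bound by concavity, are standard devices of M-estimation (see van de Geer, 2000, and Hjort and Pollard, 1993).

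Section 2 describes the model and the algorithm and states the consistency theorem. Section 3 presents two counterexamples. The theorem is proved in Section S1 of the supplementary material. The counterexamples, on which that proof does not depend, are verified in Section S2.

## 2. The Beta-Context Model

Let $(Y_t)_{t\in\mathbb Z}$ be the response process and let $x_t\in\mathbb R^d$, $d\ge1$, be the exogenous covariates. As in the likelihood of ZKG, we condition on the whole covariate sequence and treat it as fixed. Strings are written in reverse time, $Y_i^j=Y_j,\dots,Y_i$, so the children of a string $w$ are the siblings $w0$ and $w1$. A tree is identified with its set of leaves, and each internal node has both children. Put
$$
\sigma(x)=\frac1{1+e^{-x}},\qquad z_t^k=(1,x_{t-1},\dots,x_{t-k})\in\mathbb R^{1+dk}.
$$

### 2.1 Binary State Space

**Definition 1.** A process with values in $\{0,1\}$ follows the beta-context model with finite tree $\tau$ and parameters $\theta^u\in\mathbb R^{1+d|u|}$, $u\in\tau$, if
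$$
P(Y_t=1\mid Y_{-\infty}^{t-1})=\sigma(\theta^u\cdot z_t^{|u|})\quad\text{whenever } Y_{t-|u|}^{t-1}=u .
$$
The elements of $\tau$ are the *contexts*, and $\eta=\max_{u\in\tau}|u|$ is the *order*.

The vector $\theta^u=(\alpha^u,\beta^u_0,\dots,\beta^u_{-|u|+1})$ consists of an intercept and one *block* of $d$ coefficients for each lag. Its *length* $|\theta^u|$ is the position of its last nonzero block, or $0$ if there is none. Euclidean norms are written $\|\cdot\|$.

Contexts are taken as short as possible. In particular, if two siblings are contexts and both have a zero last block, then their parameters differ. When a string $w$ equals or extends a context $u$, we write $\theta^w$ for $\theta^u$ padded with zeros to dimension $1+d|w|$.

### 2.2 The Beta-Context Algorithm

Fix an integer $s\ge1$ and levels $\gamma_n\in(0,1)$. Let $N(w)$ be the number of occurrences of $w$ in $Y_1^n$.

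**Step 1.** Start from the largest tree $\tau_{\max}$ whose leaves satisfy $N(w)\ge s(1+d|w|)$, with all coefficients free. Let $r$ be its order, and set $k=r$.

The log-likelihood of a tree is the sum over its leaves of
$$
\ell_w(\theta)=\sum_{t\in T_w}\log\sigma\big((2Y_t-1)\,\theta\cdot z_t^{|w|}\big),\qquad T_w=\{r<t\le n:\ Y_{t-|w|}^{t-1}=w\}.
$$
Each test below imposes $\nu$ linear constraints on the current model. Its deviance $\lambda$ is twice the resulting drop in the supremum of the log-likelihood. If $P(\chi^2_\nu>\lambda)>\gamma_n$, the constraints are *accepted* and kept from then on. The treatment of equality plays no role in our results.

**Step 2.** At each leaf of length $k$, test whether the last block is zero ($\nu=d$).

**Step 3.** a) If Step 2 accepted at two sibling leaves, test whether their remaining coefficients agree ($\nu=1+d(k-1)$). On acceptance, merge the two leaves into their parent.

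b) At each unmerged leaf where Step 2 accepted, test the remaining blocks for zero one at a time, oldest first, until a test rejects.

**Step 4.** Repeat Steps 2 and 3 for $k=r-1,\dots,1$. Return the final tree $\hat\tau_n$ and the maximum likelihood estimates $\hat\theta_n^u$ in the final model.

This description settles two points that ZKG leave open. We condition on the initial observations, as Rocha and Garcia (2024) also do, so that all likelihoods use the same data. We also apply Step 3b after a rejected merger, since otherwise zero blocks could be left untested and part b) of the theorem would fail.

### 2.3 Consistency of the Beta-Context Algorithm

Write $g_n=\log(1/\gamma_n)$. The conditions of ZKG are the following.

**C1:** $n\gamma_n\to0$.

**C2:** $g_n=o(n)$.

**C3:** $r=O(\log n)$ with probability 1.

Some condition on the covariates is also needed. If two of their coordinates coincide, for instance, the coefficients cannot be identified. ZKG use such a condition implicitly when they invert the information matrix. We state it as C0, and we replace C1 by C1′.

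**C0:** For each $k$ there are $M,c>0$ such that, for all large $n$,
$$
\sum_{t=1}^n z_t^k(z_t^k)^\top I(\|z_t^k\|\le M)\succeq cn\,\mathrm{Id}.
$$

**C1′:** $g_n/(\log n)^2\to\infty$.

For bounded covariates, C0 is the usual full rank condition. By the ergodic theorem, it also holds almost surely for every stationary ergodic covariate process whose finite-dimensional laws are not carried by affine hyperplanes. The choice $\gamma_n=e^{-\sqrt n}$ satisfies both C1′ and C2.

For a string $w$ that equals or extends a context, define the *excess*
$$
\Lambda_w=\sup_\theta\ell_w(\theta)-\ell_w(\theta^w).
$$
The first lemma holds for arbitrary covariates.

**Lemma 1.** With probability 1, for all large $n$ and all such $w$ with $|w|\le r$,
$$
\Lambda_w\le(d|w|+4)\log(n+1)+|w| .
$$

**Lemma 2.** Assume C0 and C3, and let $u\in\tau$. With probability 1, $u$ is a node of $\tau_{\max}$ for all large $n$, and for each $\varepsilon>0$ there is $c>0$ such that, for all large $n$,
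$$
\ell_u(\theta)\le\ell_u(\theta^u)-cn\quad\text{whenever }\|\theta-\theta^u\|\ge\varepsilon .
$$

**Theorem 1.** Let $\tau$ have finite order, and assume C0, C1′, C2 and C3. There is an almost surely finite random integer $N$ such that, with probability 1,

a) $\hat\tau_n=\tau$ for all $n\ge N$;

b) $|\hat\theta_n^u|=|\theta^u|$ for all $u\in\tau$ and all $n\ge N$;

c) $\hat\theta_n^u\to\theta^u$ for all $u\in\tau$.

### 2.4 Finite State Spaces

The proof carries over to the multinomial model of ZKG with $q$ states and a baseline category. In Lemma 1, generate each state as the maximizer of the $q$ logits plus independent standard Gumbel variables. The path is then determined by $n\binom q2$ half-spaces in dimension $(q-1)(1+d|w|)$, and the bound remains $O((|w|+1)\log n)$.

In Lemma 2, the weight $\sigma'$ becomes the covariance matrix of the non-baseline state indicators, which is uniformly positive definite when the logits are bounded. The deduction of Theorem 1 is the same, with $q$ siblings in place of two.

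## 3. Counterexamples

The first model shows that the printed theorem fails for very regular data, and that no fixed power of $n$ in C1 would repair it.

**Model 1.** The $Y_t$ are independent fair coin tosses. The covariates are independent standard normal vectors in $\mathbb R^d$, independent of the responses. The tree $\tau$ consists of the root alone.

**Proposition 1.** Fix $s\ge1$ and $K>1$, and let $\gamma_n=n^{-K}$. Model 1 satisfies C0, C1, C2 and C3. If $d$ is large enough, then $P(\hat\tau_n=\tau)\to0$ along a subsequence.

The second model shows that C1′ cannot be weakened. It plants the Vandermonde design of Chardon, Pathak and Zhivotovskiy (2026, Proposition 2.4) in a stationary sequence. Suppose that C1′ fails. Choose $K\ge1$ and integers $n_j$, with $n_1$ large, such that
$$
g_{n_j}\le K(\log n_j)^2,\qquad n_{j+1}\ge n_j^4 .
$$
Put $k_j=\lceil100K\log n_j\rceil$.

**Model 2.** Let $d=1$. Given the covariates, the $Y_t$ are independent with $P(Y_t=1)=\sigma(x_{t-1})$, so that $\tau=\{0,1\}$. The covariate process is the stationary ergodic concatenation of i.i.d. *segments*. With probability $n_j^{-1/2}$ a segment has *type $j$* and equals
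$$
\Big(\underbrace{0,\dots,0}_{k_j},\ -\log n_j,\ \log n_j+\xi,\ \log n_j+\xi^2,\ \dots,\ \log n_j+\xi^{k_j},\ \log\frac{1-\rho_j}{\rho_j}\Big),
$$
where $\xi$ is a fresh uniform variable on $[0,1]$. Otherwise the segment is a single $0$. Here $\rho_j=4\mu k_j/\sqrt{n_j}$, and $\mu=1+\sum_j(2k_j+1)n_j^{-1/2}$ is the mean segment length. Taking $n_1$ large ensures that $\mu\le2$ and that every $\rho_j<1/2$.

**Proposition 2.** For every $s\ge1$ and every sequence $\gamma_n$ violating C1′, Model 2 satisfies C0 and C3, and $P(\hat\tau_{n_j}=\tau)\to0$.

Thus, among sequences of levels satisfying C2, the conclusions of Theorem 1 hold for all models obeying C0 and C3 if and only if C1′ holds.

# Supplementary Material

## S1. Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** Any $n$ closed half-spaces cut $\mathbb R^p$ into at most $(n+1)^p$ cells. Indeed, cells are convex, so the last half-space splits only those that meet its boundary, a copy of $\mathbb R^{p-1}$. Induction then gives at most $n^p+n^{p-1}\le(n+1)^p$ cells.

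Fix $w$ and an integer $m$ with $|w|\le m\le n$. Put $p=1+d|w|$, and let $\Lambda_{w,m}$ be the excess computed with $m$ in place of $r$. Condition on $Y_{-\infty}^m$. Let $P_\theta$ be the law of $Y_{m+1}^n$ for the chain that uses the parameter $\theta\in\mathbb R^p$ after each occurrence of $w$, and the true transition rule elsewhere. The true law is $P_{\theta^w}$, and
$$
e^{\Lambda_{w,m}}=\sup_\theta \frac{P_\theta(Y_{m+1}^n)}{P_{\theta^w}(Y_{m+1}^n)} .
$$

Generate all these chains from the same independent variables $U_t$ with distribution function $\sigma$: a chain outputs $1$ at time $t$ when its current logit is at least $U_t$. Given the $U_t$, the path $Y^\theta$ depends on $\theta$ only through its membership in the half-spaces $\{\theta\cdot z_t^{|w|}\ge U_t\}$, $m<t\le n$. So at most $(n+1)^p$ different paths arise, and
$$
Ee^{\Lambda_{w,m}}=\sum_y\sup_\theta P(Y^\theta=y)\le\sum_yP(Y^\theta=y\text{ for some }\theta)=E\,\#\{Y^\theta:\theta\in\mathbb R^p\}\le(n+1)^p .
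$$

By Markov's inequality, $\Lambda_{w,m}$ exceeds $(p+3)\log(n+1)+|w|$ with probability at most $(n+1)^{-3}e^{-|w|}$. The sum of these probabilities over $m$ and $w$ is at most $(n+1)^{-2}\sum_{k\ge0}(2/e)^k$, which is summable in $n$. Apply the Borel–Cantelli lemma and take $m=r$. ∎

**Proof of Lemma 2.** Put $k=|u|$ and $z_t=z_t^k$. Take $M$ from C0 applied to $k+\eta$, and let $B=\{t\ge1:\|z_t^{k+\eta}\|\le M\}$. Define
$$
I_t=I(Y_{t-k}^{t-1}=u),\qquad \pi_t=E(I_t\mid Y_{-\infty}^{t-k-1}).
$$
For $t\in B$, $\pi_t$ is a product of $k$ logistic probabilities with bounded arguments, so it is bounded away from zero. Along each residue class modulo $k+1$, the $I_t-\pi_t$ are bounded martingale differences. The strong law for such differences, together with $r=o(n)$ and C0, gives almost surely
$$
\sum_{t\in T_u\cap B}z_tz_t^\top=\sum_{t\in B,\ t\le n}\pi_tz_tz_t^\top+o(n)\succeq c_1n\,\mathrm{Id}\tag{S1.1}
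$$
for some $c_1>0$ and all large $n$. The top left entry shows that $N(u)$ grows linearly. This holds for every context, so eventually all contexts are nodes of $\tau_{\max}$.

On the ball $\|\theta-\theta^u\|\le\varepsilon$, the weights $\sigma'(\theta\cdot z_t)$ with $t\in B$ are bounded away from zero. Hence, on this ball,
$$
-\nabla^2\ell_u(\theta)=\sum_{t\in T_u}\sigma'(\theta\cdot z_t)\,z_tz_t^\top\succeq c_2n\,\mathrm{Id}\tag{S1.2}
$$
for some $c_2>0$. For $\|\theta-\theta^u\|=\varepsilon$, it follows that
$$
\frac{\ell_u(\theta)+\ell_u(\theta^u)}2+\frac{c_2\varepsilon^2n}8\le\ell_u\Big(\frac{\theta+\theta^u}2\Big)\le\ell_u(\theta^u)+\Lambda_u .
$$
Since $\Lambda_u=O(\log n)$ by Lemma 1, the claim holds on this sphere with $c=c_2\varepsilon^2/8$. Concavity along rays from $\theta^u$ extends it to the exterior. ∎

**Proof of Theorem 1.** For $\nu\ge1$ and $\lambda\ge0$,
$$
e^{-\lambda-2}\le P(\chi^2_\nu>\lambda)\le2^{\nu/2}e^{-\lambda/4}.\tag{S1.3}
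$$
For the lower bound, integrate the standard normal density over $\sqrt\lambda<|x|<\sqrt\lambda+1$. The upper bound is Markov's inequality for $e^{\chi^2_\nu/4}$.

Fix an outcome for which C3 and both lemmas hold. A test involves only the terms $\ell_w$ of one leaf or of two siblings. For all large $n$, the following two statements hold for all tests simultaneously.

(i) *At leaves that equal or extend contexts, true constraints are accepted.* The true parameters compete in the constrained supremum, so $\lambda\le4\max_w\Lambda_w$. This is $O((\log n)^2)$ by Lemma 1 and C3. By (S1.3) and C1′, the p-value exceeds $\gamma_n$.

(ii) *At contexts, false constraints are rejected, provided that the constraints accepted earlier are true.* The true parameters compete in the current supremum. The constrained subspace is one of finitely many, each at positive distance from the true parameters. Lemma 2 and the bound $\Lambda_u=O(\log n)$ therefore give $\lambda\ge c'n$ for some $c'>0$. Since $\nu\le1+d\eta$, (S1.3) and C2 put the p-value below $\gamma_n$.

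Now follow the algorithm. Every context is a node of $\tau_{\max}$. Two siblings strictly below a context have equal parameters and zero last blocks, so by (i) and downward induction on their length they are merged. Each $u\in\tau$ is therefore a leaf, with all coefficients free, when stage $k=|u|$ begins.

By (i) and (ii), all further tests are decided correctly. A merger of two contexts is tested only if both last blocks are zero. Their parameters then differ, and the merger is rejected. This proves a), and shows that exactly the first $|\theta^u|$ blocks are retained at $u$.

Thus $\hat\theta^u_n$ maximizes $\ell_u$ over a subspace containing $\theta^u$. By Lemma 2, for each $\varepsilon>0$ the maximum is eventually attained, and only within distance $\varepsilon$ of $\theta^u$. This proves c). In particular the last retained block, if any, eventually has a nonzero estimate, which proves b). Take $N$ to be the first index from which a) and b) always hold. ∎

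**Remark.** Condition C1′ enters only in (i). The printed condition C1 suffices if the algorithm is changed by cutting $\tau_{\max}$ at a fixed depth of at least $\eta$, and if $\sum_{t=1}^n\|x_t\|^2=O(n)$. Only finitely many $w$ then occur, and (S1.2) holds for each by the same proof. The maximal Azuma–Hoeffding inequality along $n=2^j$ gives $\|\nabla\ell_w(\theta^w)\|^2=O(n\log\log n)$ almost surely. By (S1.2) and concavity, eventually $\Lambda_w\le\|\nabla\ell_w(\theta^w)\|^2/(2c_2n)=O(\log\log n)$, which is $o(g_n)$ under C1.

## S2. Proofs of Propositions 1 and 2

Both proofs use two observations.

*Adding up the tests.* For $0<a<1/2$ we have $P(\chi_\nu^2>\lambda)\le(1-2a)^{-\nu/2}e^{-a\lambda}$ and $-\log(1-2a)\le2a/(1-2a)$. An accepted test therefore has $\lambda\le\nu/(1-2a)+g_n/a$.

Suppose that $w$ equals or extends a context, that all $wv$ with $|v|=b$ are nodes of $\tau_{\max}$, and that $\hat\tau_n=\tau$. These $2^b$ nodes are then merged into $w$ through fewer than $3\cdot2^b$ accepted tests. The deviances and the degrees of freedom both telescope, so
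$$
2\sum_{|v|=b}\Lambda_{wv}-2\Lambda_w\le\frac{2^b\,(1+d(|w|+b))}{1-2a}+\frac{3\cdot2^b\,g_n}{a}.\tag{S2.1}
$$

*Checking C3.* In both models the responses are independent given the covariates. Call $t$ *fair* if $Y_t$ is conditionally a fair coin. Suppose that, for large $n$, every window of length $L=O(\log n)$ in $[1,n]$ contains at least $4\log_2n$ fair times. Revealing the responses in time order shows that two given windows agree with probability at most $n^{-4}$. With probability at least $1-n^{-2}$, no string of length $L$ occurs twice, and hence $r<L$. The Borel–Cantelli lemma gives C3.

**Proof of Proposition 1.** Conditions C0, C1 and C2 are clear, and C3 holds because all times are fair. Take $n=32sd\,b\,2^b$ with $b\to\infty$, and put $\kappa=1/(32s)$.

The mean waiting time for a given string of length $b$ in fair coin tossing is $\sum2^i$, taken over those $1\le i\le b$ for which its first $i$ and last $i$ symbols agree (Li, 1980). This is less than $2^{b+1}$. Split the sample into $8sdb$ stretches of length $2^{b+2}$. Independently, each contains the string with probability at least $1/2$. By Hoeffding's inequality, with probability at least $1-2^be^{-sdb}\to1$, every string of length $b$ occurs at least $2sdb\ge s(1+db)$ times. All these strings are then nodes of $\tau_{\max}$, and we work on this event.

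Call a string $v$ of length $b$ *good* if its occurrences do not overlap and $|T_v|=N(v)$. The expected number of pairs of equal overlapping windows is at most $nb2^{-b}=O(b^2)$. At most $r+1$ strings have $|T_v|\ne N(v)$. So all but $o_P(2^b)$ strings are good.

For good $v$, let $(f_t)_{t\in T_v}$ be the orthogonal projection of $(2Y_t-1)_{t\in T_v}$ onto the span of the $db$ covariate columns. Given the responses, these columns have independent standard normal entries, so their span is uniformly distributed. Consequently
$$
\frac1{|T_v|}\sum_{t\in T_v}f_t^2\ \text{ has the law }\ \mathrm{Beta}\Big(\frac{db}2,\frac{|T_v|-db}2\Big),
$$
and $\sum_{t\in T_v}f_t^2$ has mean $db$ and variance at most $2db$. Set $f_t=0$ at all other times, and let
$$
Q=\sum_{t=1}^nf_t^2=\sum_{t=1}^n(2Y_t-1)f_t .
$$
Given the responses, the mean absolute deviation of $Q$ is at most $2^b\sqrt{2db}=o(n)$. Hence $Q/n\to\kappa$ in probability.

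The logits $2f_t$ are available at each node $v$, and $x\mapsto\log\cosh\sqrt x$ is concave. Therefore
$$
\sum_{|v|=b}\Lambda_v\ge\sum_{t=1}^n\big((2Y_t-1)f_t-\log\cosh f_t\big)\ge Q-n\log\cosh\sqrt{Q/n}.
$$
This sharpens the projection bound of Chardon, Pathak and Zhivotovskiy (2026, Proposition 2.2).

The excess at the root is $O(\log n)$ by Lemma 1. If $P(\hat\tau_n=\tau)$ does not tend to zero along our subsequence, then (S2.1) at the root, divided by $n$, gives
$$
2\kappa-2\log\cosh\sqrt\kappa\le\frac{\kappa}{1-2a}+\frac{3K\kappa\log2}{ad}.
$$
The left side depends only on $s$, and it exceeds $\kappa$ because $\log\cosh x<x^2/2$ for $x\neq0$. Choosing first $a$ small and then $d$ large makes the inequality false. ∎

**Proof of Proposition 2.** A covariate window of any given length is entirely zero with positive probability. For each $i$, it also has its first nonzero entry at position $i$ with positive probability. So no nontrivial affine relation holds almost surely, and C0 follows.

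Among $n$ independent segments, one with $n_j>n^6$ appears with probability at most $2n^{-2}$. Almost surely, then, all segments meeting $[0,n]$ have length $O(\log n)$. At least a third of the entries in any initial part of a segment are zero, and each zero makes the next time fair. This verifies the criterion for C3.

Now write $n=n_j$, $k=k_j$, $\rho=\rho_j$ and $w=1^k0$. The following events have probability tending to 1.

1. No segment of type above $j$ meets $[0,n]$, and no segment of type $j$ meets $[0,r]\cup\{n\}$. This follows from C3, since a given time lies in a segment of type $i$ with probability $(2k_i+2)/(\mu\sqrt{n_i})$.

2. Every segment of type $j$ in $[0,n]$ produces, after its $k$ fair responses, a zero followed by $k$ ones. Each such segment fails to do so with probability at most $(k+1)/n$, and their expected number is $O(\sqrt n)$.

3. The string $w$ occurs nowhere else. On the first two events, the run of ones in any other occurrence avoids the responses prescribed in item 2. It therefore contains at least $(k-k_{j-1}-2)/3\ge k/6$ fair times. The probability that such a run exists is at most $n2^{-k/6}\to0$.

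On these events, $T_w$ consists of the times of the final responses to the segments of type $j$. Each of these responses is $0$ with probability $\rho$. The interval $[0,n]$ contains $(1+o_P(1))n/\mu$ segments. For each of the 16 strings $v$ of length 4, Chebyshev's inequality for binomial variables gives
$$
|T_{wv}|=(1+o_P(1))\frac{\sqrt n}{16\mu},\qquad R_v:=\#\{t\in T_{wv}:Y_t=0\}=(1+o_P(1))\frac k4 .
$$
The strings $0,\ 10,\ \dots,\ 1^{k-1}0,\ 1^{k+1}$ and the 16 strings $wv$ form a tree. With probability tending to 1, each occurs at least a constant times $\sqrt n$ times, so all of them are nodes of $\tau_{\max}$.

At the node $wv$, the logit may be any polynomial of degree at most $k$ in the segment's variable $\xi$. Let $\xi_1,\dots,\xi_{R_v}$ be the values of $\xi$ for which the final response is $0$. With probability tending to 1, $2R_v\le k$. For small $\delta>0$, the polynomial $\prod_i(\xi-\xi_i)^2-\delta$ is negative at these values and positive at all the other observed values. Scaling it up shows that $\sup_\theta\ell_{wv}(\theta)=0$, and so
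$$
\Lambda_{wv}\ge R_v\log(1/\rho)=\big(\tfrac18+o_P(1)\big)\,k\log n .
$$

Lemma 1 gives $\Lambda_w\le(1+o(1))\,k\log n$. With $b=4$ and $a=1/4$, the left side of (S2.1) is therefore at least
$$
(2-o_P(1))\,k\log n=(200K-o_P(1))(\log n)^2 .
$$
The right side is $32(k+6)+192g_n\le(192K+o(1))(\log n)^2$. Thus (S2.1) fails with probability tending to 1, and $P(\hat\tau_{n_j}=\tau)\to0$. ∎
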